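# Limits of Inference-Oriented Learning: Pairwise Queries Can Force Linear In-degree under Maximum Likelihood Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

A belief network is *fitted* to a probabilistic domain model (PDM) if its tables are the conditional probabilities of that model. These are the tables that maximum likelihood estimation returns from unlimited data. Xiang proposed to control the cost of learning in pseudo-independent domains by requiring correct answers only to queries on a few variables. We show that in the worst case this saves little, even for approximate answers to queries on two variables, and whatever search is used. For every $\eta>0$ there are strictly positive PDMs over arbitrarily many variables, with domain sizes bounded in terms of $\eta$, such that every fitted network of in-degree at most $(1-\eta)n$ errs on some pair by at least $1-\eta$ in total variation. Here $n$ is the number of variables.

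For binary variables, we construct Ising models of bounded degree and bounded couplings for which fitted networks need in-degree $\Omega(n)$ to reach a fixed small error. We also prove a converse for pairwise queries. For a fixed error in $(0,1)$, a large domain size $D$ and large $n$, the fraction by which the in-degree can always be reduced below $n$ lies between $\Omega(1/\ln^2 D)$ and $O((\ln\ln D)^2/\ln D)$.

Topics: Belief networks, maximum likelihood, pseudo-independent models, lower bounds, probabilistic reasoning.

## 1 Introduction

A belief network is usually learned in two steps. A search selects a sparse structure, and the tables are then estimated from frequencies in the data [9]. The search can be misled by a *pseudo-independent* (PI) model, in which a group of variables is dependent although its parts look independent. Parity and modulus addition are the standard examples [15, 16]. Searches that add several links at once were developed for such models [8, 15], but their cost grows quickly with the number of links.

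To limit this cost, Xiang [15, Section 9.3] proposed *inference-oriented* learning. The network is only required to answer *$k$-queries*, which mention at most $k$ variables. Theorem 16 of [15] asserts that a search with $k(k-1)/2$ links of lookahead is then enough. This raises a question that precedes the choice of a search. Does a sparse structure always exist whose estimated tables answer all $k$-queries, at least approximately?

Earlier results concern particular structures. Greiner, Grove and Schuurmans [7] showed that frequency estimates can answer queries badly on a given incorrect structure. Bresler and Karzand [5] bounded the error of the maximum likelihood tree on small queries when the model is a tree Ising model. Boix-Adserà, Bresler and Koehler [4] showed that this tree can fail when the model is only close to a tree on small sets. It is also classical that an exact directed representation of a sparse Markov network may need large parent sets [9]. None of these results excludes a well-chosen network with a few parents per node that is nearly right on every pair.

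In this paper, we exclude all such networks. With domain sizes independent of the number $n$ of variables, the in-degree may have to be $(1-\eta)n$ before the error on pairs falls below $1-\eta$ (Theorem 8). On the same models, $O(\log n)$ parents suffice with other tables (Proposition 9). For a small constant error, a linear lower bound holds for binary Ising models of bounded degree and bounded couplings (Theorem 12). We then show that, for pairwise queries, a constant fraction of the parents can always be saved (Theorem 13). Hence the domain size in Theorem 8 has to grow as $\eta$ tends to zero. To our knowledge, no earlier lower bound for approximate small queries covers all fitted networks of up to linear in-degree.

The proofs use several known ideas. The first model is a Tanner code on an expanding graph [13, 14]. Sparse linear systems whose short consequences all have short derivations were used in [3]. The gap between solving a linear system and solving it one constraint at a time appears in the encoding of sparse codes [12] and in the analysis of decimation [11]. Our task is to establish such a gap for every ordering and every choice of parents, and to make it visible on a pair of variables. The upper bound adapts the conditioning argument of [10].

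## 2 Fitted networks

Let $P$ be a PDM over variables $X_v$, $v\in V$, where $|V|=n$. We call $P$ *positive* if every tuple has positive probability. In a directed acyclic graph (DAG) on $V$, the parents of $v$ are denoted by $\pi(v)$. The *in-degree* of the DAG is $\max_v|\pi(v)|$. There are no hidden variables.

**Definition 1 (Fitted network)** *The network with DAG $G$ fitted to a positive PDM $P$ is*
$$P_G(x)=\prod_{v\in V}P(x_v\mid x_{\pi(v)}).$$

This covers the decomposable Markov networks learned in [15]. If the cliques of such a network have at most $d+1$ nodes, then directing its links along a perfect ordering gives a fitted network of in-degree at most $d$ with the same distribution [9].

**Definition 2 (Error)** *The error of $G$ on $P$ is*
$$\max_{|A|\le 2}\ \frac12\sum_{x_A}\bigl|P(x_A)-P_G(x_A)\bigr|.$$
*We denote by $d(n,D,\varepsilon)$ the least $d$ such that every positive PDM over $n$ variables, each with at most $D$ values, has a DAG of in-degree at most $d$ and error at most $\varepsilon$.*

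This error is the local total variation of [4, 5]. A 2-query is also a $k$-query, so our lower bounds apply to every $k\ge2$.

We write $H$ for entropy, $I$ for mutual information, and $h$ for the binary entropy function in bits. We use Pinsker's inequality [6]: a Kullback-Leibler divergence of $K$ nats implies a total variation distance of at most $\sqrt{K/2}$.

## 3 Does a short lookahead suffice?

We first observe that the guarantee for $k$-queries does not hold for Algorithm 1 of [15], the implementation of the multi-link search. That algorithm starts from the empty graph. For $i=1,\dots,\kappa$, it repeatedly adds the set of at most $i$ links that most decreases the entropy of the network. The graph must stay chordal and the new links must lie in one clique. We run it with exact probabilities and threshold zero. A related local optimum on four variables is given in [2].

**Proposition 3** *For every $n\ge4$ there is a positive PDM over $n$ binary variables on which this algorithm has error $1/16$ whenever $1\le\kappa\le n-3$.*

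Proof:

Let $R$ be the Markov chain of unbiased $\pm1$ variables $X_1,\dots,X_n$ in which neighbors have correlation $1/2$. Put
$$P(x)=R(x)+\tfrac1{32}\,x_1x_n\,R(x_2,\dots,x_{n-1}).$$
This is positive, since $R(x)\ge R(x_2,\dots,x_{n-1})/16$. It agrees with $R$ on every set that omits $X_1$ or $X_n$.

Non-neighbors have correlation in $[0,1/4]$, and a link from $X_{i-1}$ to $X_{i+1}$ that closes a triangle gives no decrement. Hence the single link stage builds the path.

A chordal graph containing an $n$-cycle has at least $n-3$ chords of it. Linking $X_1$ to $X_n$ therefore takes at least $n-2$ new links. Every chordal extension without this link has the clique marginals of $R$, so it represents $R$ and gives no decrement. The algorithm thus returns $R$, whether or not it halts upon reaching a connected graph. The error on $\{X_1,X_n\}$ is $1/16$. $\square$

A better search would repair this example. In the next two sections, no sparse structure is accurate, so there is nothing for a better search to find.

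## 4 Models that need almost all variables as parents

Throughout this section, $n\ge\Delta\ge1$ are integers, and
$$m=\lceil n/\Delta\rceil,\qquad \ell=\lceil\ln(2e\Delta)\rceil,\qquad b=2^8\ell,\qquad r=2^{19}\ell,$$
$$s=bm/8,\qquad t=rm/8,\qquad u=72rm.$$
The constants are not optimized.

### 4.1 A sparse graph

In an undirected graph, $e(A)$ is the number of links inside $A$, and $e(A,B)$ is the number between $A$ and $B$.

**Proposition 4** *There is a graph $\Gamma$ on $n$ nodes, with degrees at most $6\Delta$, such that the following hold:*

**(G1)** *For $c\in\{b,r\}$, every nonempty $A$ with $|A|\le cm/8$ has $e(A)<c|A|/2$.*

**(G2)** *Disjoint sets $A,B$ with $|A|,|B|\ge s$ have $e(A,B)\ge|A||B|/(2m)$.*

Proof:

Take $2n$ nodes and link each pair independently with probability $1/m$.

For G1, let $\beta=c/2$ and $1\le a\le\beta m/4$. Put $z=ea/(2\beta m)$, so that $z\le e/8<1/e$. The probability that some $a$ nodes span at least $\beta a$ links is at most
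$$\left(\frac{2e\Delta m}{a}\right)^a z^{\beta a}=\left(\frac{e^2\Delta}{\beta}\,z^{\beta-1}\right)^a\le(\Delta e^{3-\beta})^a\le100^{-a}.$$
Hence G1 fails with probability less than $0.03$.

For $a\ge m$, the number of sets of size $a$ is at most
$$\binom{2n}{a}\le e^{\ell a}.\tag{1}$$
By Chernoff's bound, fixed sets of sizes $a,a'\ge s$ violate G2 with probability at most $e^{-aa'/(8m)}\le e^{-2\ell(a+a')}$. Summing with (1), G2 fails with probability less than $0.01$.

The expected number of links is at most $2\Delta n$. With probability at least $1/3$ there are at most $3\Delta n$. Some graph therefore has at most $3\Delta n$ links and satisfies G1 and G2. At least $n$ of its nodes have degree at most $6\Delta$. Let $\Gamma$ be the subgraph induced by $n$ of them. $\square$

### 4.2 Coupled modulus additions

Let $q$ be a prime with $6\Delta<q\le12\Delta$. Let $E(v)$ be the set of links of $\Gamma$ at $v$. The variable $X_v$ takes values $x_v=(x_{v,e})_{e\in E(v)}$ in $\mathbb F_q^{E(v)}$. An isolated node carries a constant variable.

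At each node, choose distinct nonzero points $\xi_{v,e}\in\mathbb F_q$ and nonzero multipliers $\mu_{v,e}$. Let $L$ be the linear space of tuples that satisfy
$$\sum_{e\in E(v)}\mu_{v,e}\,\xi_{v,e}^{\,j}\,x_{v,e}=0\qquad(v\in V,\ 0\le j<r),\tag{2}$$
$$x_{v,e}=x_{w,e}\qquad(e=\{v,w\}).\tag{3}$$
Thus each link carries one symbol, seen by both of its ends, and each node imposes $r$ modulus additions on its symbols.

For $U\subseteq V$, take the equations (2) of the nodes in $U$, identify the two copies of each symbol, and keep only the symbols of links inside $U$. This gives an $r|U|\times e(U)$ matrix $M_U$. We call a vector in its left kernel a *relation on $U$*. Equivalently, a relation is a family $(f_v)_{v\in U}$ of polynomials of degree less than $r$ such that
$$\mu_{v,e}f_v(\xi_{v,e})+\mu_{w,e}f_w(\xi_{w,e})=0\quad\text{for every link }e=\{v,w\}\text{ inside }U.\tag{4}$$
Its *support* is $Z=\{v:f_v\ne0\}$. A nonzero $f_v$ has fewer than $r$ roots. Hence
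$$\text{every node of }Z\text{ has fewer than }r\text{ neighbors in }U\setminus Z.\tag{5}$$

**Proposition 5** *The multipliers can be chosen so that, whenever $|U|\ge u$, every relation on $U$ has a support of size less than $s$.*

Proof:

Choose the multipliers independently and uniformly among the nonzero elements. Let $|Z|\ge u/2$. Applying G2 to two halves of $Z$ gives
$$e(Z)\ge|Z|^2/(9m)\ge4r|Z|.$$
Fix nonzero polynomials $f_v$ for $v\in Z$. On at least $3r|Z|$ links inside $Z$, both terms of (4) are nonzero. These links satisfy (4) independently, each with probability $1/(q-1)$.

By (1), the probability that some such $Z$ carries a relation with support $Z$ is at most
$$\sum_{z\ge u/2}e^{\ell z}q^{rz}(q-1)^{-3rz}\le\sum_{z\ge u/2}e^{-2rz}<1,$$
where we used $q\ge7$. Fix multipliers for which this does not happen.

Now let $|U|\ge u$, and let $Z$ be the support of a relation on $U$. Its restriction is a relation on $Z$, so $|Z|<u/2$ and $|U\setminus Z|>36rm$. If $|Z|\ge s$, then G2 gives $e(Z,U\setminus Z)\ge18r|Z|$, contrary to (5). $\square$

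### 4.3 Counting free symbols

Fix these multipliers. Let $G$ be any DAG on $V$ with in-degree at most $n-1-u$. Define
$$\lambda_v=\dim\{x_v:\ x\in L,\ x_{\pi(v)}=0\}.$$
This is the number of symbols of $X_v$ that its parents leave free. The next proposition bounds it from below, however the parents are chosen. Neighbors are always taken in $\Gamma$.

**Proposition 6** *Let $K$ contain $v$ and no parent of $v$. Suppose every node of $K$ has at least $r+b$ neighbors in $K$. If $v$ has $g$ neighbors in $K$, then $\lambda_v\ge g-r$.*

Proof:

Let $W=V\setminus(\pi(v)\cup\{v\})$. Then $|W|\ge u$ and $K\setminus\{v\}\subseteq W$.

We first show that the support $Z$ of any relation on $W$ misses $K$. Suppose not. By Proposition 5 and G1, some $w\in Z\cap K$ has at most $b-1$ neighbors in $Z\cap K$. It then has at least $r$ neighbors in $K\setminus(Z\cup\{v\})\subseteq W\setminus Z$. This contradicts (5).

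Consider the values $x_v$ that satisfy (2) at $v$ and vanish on all links that do not lead into $K$. They form a space of dimension at least $g-r$. We extend any one of them to a tuple of $L$ that vanishes on $\pi(v)$.

Put zero on every link that touches a parent. The equations at $v$ and at its parents now hold. The equations at $W$ take the form $M_Wy=c$, where $y$ lists the symbols of the links inside $W$. The vector $c$ vanishes outside the rows belonging to $K$. Every vector in the left kernel of $M_W$ vanishes on those rows, and is therefore orthogonal to $c$. Hence the system has a solution. $\square$

**Proposition 7** *Let $U$ consist of the last $u$ nodes in a topological ordering of $G$. Let $L^U$ be the space of tuples in $L$ that vanish at all nodes outside $U$. Then*
$$\sum_{v\in U}\lambda_v>\dim L^U.$$

Proof:

A linear space of dimension $j$ contains a vector with at least $j$ nonzero coordinates. By Proposition 5, the left kernel of $M_U$ thus has dimension at most $rs$. Since $L^U$ is isomorphic to the right kernel,
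$$\dim L^U\le e(U)-ru+rs.\tag{6}$$

Next, start from $K=U$ and remove one node at a time. If some node has fewer than $r+b$ neighbors in $K$, remove it. Otherwise remove the earliest node $v$ of $K$. In the second case $K$ contains no parent of $v$, so Proposition 6 applies. In both cases, the removal of a node $v$ removes at most $\lambda_v+r+b$ links.

Stop when $t$ nodes remain. By G1 they span fewer than $rt/2$ links. Therefore
$$\sum_{v\in U}\lambda_v\ \ge\ e(U)-(r+b)(u-t)-rt/2\ \ge\ e(U)-ru-bu+rt/2.$$
This exceeds the bound in (6), because $rt/2=32768\,\ell rm$ while $bu+rs=18464\,\ell rm$. $\square$

### 4.4 From free symbols to wrong answers

By Proposition 7, the network makes more free choices than the model allows. Linearity turns this surplus into a large error on one or two variables.

**Theorem 8** *There are absolute constants $C$ and $D_0$ with the following property. For $D\ge D_0$ and $n\ge\ln D$, there is a positive PDM over $n$ variables, each with at most $D$ values, on which every DAG of in-degree at most*
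$$\left(1-C\,\frac{(\ln\ln D)^2}{\ln D}\right)n$$
*has error at least $1-C\ln\ln D/\ln D$.*

Proof:

Take $\Delta=\lfloor\ln D/(6\ln\ln D)\rfloor$. For large $D$ we have $q\le\ln D$, so each variable has at most $q^{6\Delta}\le D$ values. Also
$$u+1=O\bigl(n(\ln\ln D)^2/\ln D\bigr),\qquad 2/q=O(\ln\ln D/\ln D).$$
It suffices to obtain an error above $1-2/q$ for all DAGs of in-degree at most $n-1-u$.

Let $P_0$ be uniform on $L$, let $P_1$ be uniform on all tuples, and put
$$P=(1-\theta)P_0+\theta P_1.$$
Fix such a DAG $G$. As $\theta\to0$, the network $P_G$ converges to a network $Q$ with the following tables. If the parent values of $v$ are possible under $P_0$, then $X_v$ follows $P_0(\cdot\mid x_{\pi(v)})$, which is uniform on an affine space of dimension $\lambda_v$. Otherwise $X_v$ is uniform on $\mathbb F_q^{E(v)}$.

We find an event on at most two variables that has probability zero under $P_0$ and at least $(1-1/q)^2$ under $Q$. There are finitely many DAGs and $(1-1/q)^2>1-2/q$. Every sufficiently small $\theta>0$ then proves the theorem.

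Generate the variables from $Q$ in topological order. Suppose the variables before $v$ are uniform on a linear space $S$, as is trivially true at the start. An isolated node preserves this property and has $\lambda_v=0$. For any other node there are two cases.

In the first case, some tuple of $S$ gives $v$ impossible parent values. The tuples that give possible values then form a proper subspace of $S$. So the parent values are impossible with probability at least $1-1/q$. Given this, $X_v$ violates (2) with probability at least $1-1/q$. That violation is the required event.

In the second case, every tuple of $S$ gives possible parent values. The variables up to $v$ are then uniform on the linear space
$$\{(x,x_v):\ x\in S,\ (x_{\pi(v)},x_v)\text{ is possible under }P_0\},$$
which has dimension $\dim S+\lambda_v$.

If the first case never occurs, then $Q$ is uniform on a linear space $S^*$ whose tuples all satisfy (2). Let $U$ be the last $u$ nodes. The tuples of $S^*$ that vanish outside $U$ form a space of dimension $\sum_{v\in U}\lambda_v$. By Proposition 7, $S^*\not\subseteq L$. Hence one of the equations (3) does not hold on all of $S^*$. Being linear, it fails with probability $1-1/q$ under $Q$. It involves only two variables. $\square$

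The restriction to fitted tables is essential. The following is an instance of the usual construction of small sample spaces from linear maps (see, for example, [1]).

**Proposition 9** *For the PDM above, some Bayesian network with freely chosen tables has in-degree at most $j=12\Delta+\lceil2\log_qn\rceil$ and is within $\theta$ of $P$ in total variation on every pair.*

Proof:

The projection of $L$ on a pair of variables has dimension at most $12\Delta$. A uniformly random linear map from $\mathbb F_q^j$ to $L$ fails to cover this projection with probability at most $q^{12\Delta-j}\le n^{-2}$. So some map covers all these projections. The uniform distribution on its image $L'$ has the pair marginals of $P_0$.

Since $\dim L'\le j$, some set of at most $j$ variables determines the tuple in $L'$. Connect these variables completely and make them the parents of all others. This DAG represents the uniform distribution on $L'$. $\square$

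## 5 Binary models

The models of Theorem 8 have large domains and nearly deterministic constraints. Neither feature is needed for a linear lower bound.

### 5.1 A system of parity problems

We identify subsets of $\{1,\dots,\nu\}$ with vectors over $\mathbb F_2$, so that a sum of sets is their symmetric difference.

**Proposition 10** *There are constants $0<\alpha<1/3$, $\delta>0$ and $\Delta_0$ such that, for all large $\nu$, there is a family $\mathcal E$ of 4-element subsets of $\{1,\dots,\nu\}$, called checks, with the following properties:*

**(E1)** *Each element lies in at most $\Delta_0$ checks, and two checks share at most one element.*

**(E2)** *Any $j\le\alpha\nu$ checks cover at least $23j/8$ elements.*

**(E3)** *The checks are linearly independent, and $|\mathcal E|\ge(1-\alpha/20)\nu$.*

**(E4)** *A sum of more than $\alpha\nu$ distinct checks has more than $\delta\nu$ elements.*

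Proof:

Put $\alpha=\frac13(30e^4c)^{-8}$, where the integer $c$ is so large that $e^{-c}\le\alpha/1000$. Draw $c\nu$ sets of size four independently and uniformly.

Let $j\le\alpha\nu$ and $w=\lfloor23j/8\rfloor$. The probability that some $j$ of the sets lie within $w$ elements is at most
$$\binom{c\nu}{j}\binom{\nu}{w}\left(\frac w\nu\right)^{4j}\le\left(3e^4c\,(3j/\nu)^{1/8}\right)^j\le10^{-j}.$$
So E2 holds with probability at least $8/9$. It is inherited by subfamilies.

Let $\rho$ be the codimension of the span of the sets drawn so far. At least $\rho$ singletons are distinct modulo this span. Given three elements of the next set, at least $\rho-4$ choices of the fourth therefore increase the rank. Hence one draw changes $\rho-4$ to a value whose expectation is at most $(1-1/\nu)(\rho-4)$. The final codimension has expectation at most $4+e^{-c}\nu$.

Delete every set that contains an element of degree above $\Delta_0$. The squared degree has expectation at most $16c^2+4c$. So the expected number deleted is at most $\nu(16c^2+4c)/\Delta_0$, which is at most $\alpha\nu/1000$ for a suitable $\Delta_0$. Also delete every set that shares two or more elements with another. The expected number of these is $O(c^2)$.

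For large $\nu$, the codimension after these deletions has expectation at most $3\alpha\nu/1000$. It is at most $\alpha\nu/100$ with probability at least $0.7$. Fix an outcome for which this bound and E2 both hold, and keep a maximal linearly independent subfamily.

Finally, delete each remaining set independently with probability $\alpha/100$. With probability at least $3/4$, at most $4\alpha\nu/100$ sets are deleted, which gives E3.

Choose $0<\delta<1/2$ with $h(\delta)<\alpha^2/100$. Before this last deletion, distinct subfamilies have distinct sums. So at most $2^{h(\delta)\nu}$ of them have a sum of size at most $\delta\nu$. A subfamily of more than $\alpha\nu$ sets survives intact with probability at most $e^{-\alpha^2\nu/100}$. Hence E4 holds with probability tending to one. $\square$

Call a set $B$ *closed* if it contains every check that has at least two elements in $B$. The *closure* of a set is its smallest closed superset. It is obtained by adding such checks one at a time.

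**Proposition 11** *For all large $\nu$, the following hold:*

**(a)** *If $B$ is closed, and $w$ is a sum of checks with $|w|\le\delta\nu$, then $|w\setminus B|$ is neither 1 nor 2.*

**(b)** *A set whose closure is $\{1,\dots,\nu\}$ has at least $4\alpha\nu/5$ elements.*

Proof:

(a) By E4, $w$ is a sum of at most $\alpha\nu$ checks. Discard those contained in $B$. This does not change $w\setminus B$. Each of the remaining $j$ checks has at most one element in $B$.

If $j=0$, then $w\setminus B$ is empty. If $j=1$, it has at least three elements. If $j=2$, it has at least four, by E1. If $j\ge3$, then by E2 at least $2(23j/8)-4j=7j/4$ elements lie in exactly one of the checks. At least $3j/4>2$ of these are outside $B$.

(b) Suppose the set has $a<4\alpha\nu/5$ elements. Each step of the closure uses a new check and adds at most two elements. Since $\alpha<1/3$, at least $j=\lfloor\alpha\nu\rfloor$ steps are needed. Applying E2 to the first $j$ checks gives $23j/8\le a+2j$. So $a\ge7j/8$, a contradiction for large $\nu$. $\square$

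### 5.2 An Ising model

An *Ising model* is a PDM over $\pm1$ variables that is proportional to $\exp(\sum_{i<j}J_{ij}z_iz_j)$. Two variables are *coupled* if $J_{ij}\ne0$.

A parity constraint cannot be seen in the pair marginals of its own variables. We therefore attach a majority variable to each check. Four signs have product $-1$ exactly when their sum is $\pm2$. The statement that this sum equals twice a fifth sign can be tested by second moments.

**Theorem 12** *There are constants $\varepsilon_0,\delta_0>0$ and $J$ such that, for all large $n$, there is an Ising model over $n$ variables with the following properties. Each variable is coupled to at most $J$ others, and all $|J_{ij}|\le J$. Every DAG of in-degree at most $\delta_0n$ has error greater than $\varepsilon_0$.*

Proof:

Apply Proposition 10 with $\nu=\lfloor n/2\rfloor$. Use a variable $X_i$ for each element and a variable $Y_e$ for each check. By E3 there are at most $n$ of them. Add independent unbiased variables to reach $n$. The added variables have no effect on the fitted tables of the others, so we ignore them.

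Write $S_e=\sum_{i\in e}x_i$. For a constant $a>0$, let
$$P(x,y)\ \propto\ \prod_{e\in\mathcal E}\exp\left(a\,y_eS_e-\frac{\ln\cosh4a}{16}\,S_e^2\right).$$
By E1, this is an Ising model with bounded degree and bounded couplings.

Given $x$, the $Y_e$ are independent with means $\tanh(aS_e)$. Summing a factor over $y_e$ gives $2$ if $S_e\in\{0,\pm4\}$, and $2\omega$ if $S_e=\pm2$, where
$$\omega=\cosh(2a)/\cosh(4a)^{1/4}.$$
Hence $P(x)$ depends only on the parities of the checks. By E3 these parities are independent, and $S_e=\pm2$ with probability $\omega/(1+\omega)$. It follows that $P(S_e=2Y_e)\to1$ as $a\to\infty$, uniformly in $n$.

Choose $0<\varepsilon_0<1/30$ with $h(15\varepsilon_0)<\alpha/40$. Then fix $a$ so large that $E_P(S_e-2Y_e)^2\le4\varepsilon_0$. Put $\delta_0=\delta/10$. Let $G$ have in-degree $d\le\delta_0n$, so that $4d+2\le\delta\nu$ for large $n$. We bound the entropy of $Q=P_G$, in bits, from both sides.

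*The entropy is large.* Let the *scope* of $X_i$ be $\{i\}$, and that of $Y_e$ be $e$. Fix a topological ordering. Call a variable *fresh* if its scope is not contained in the closure $B$ of the union of all earlier scopes. By induction along the ordering, the scopes of the fresh variables together have closure $\{1,\dots,\nu\}$. By Proposition 11(b), at least $\alpha\nu/5$ variables are fresh.

Consider a fresh variable and its set $B$. Let $A\subseteq B$ be the union of the scopes of its parents, so that $|A|\le4d$. Let $F$ be the linear space of sets that miss $A$ and meet every check in an even number of elements. Flipping the signs of $x$ on a set in $F$ preserves $P(x)$. It also preserves the probability, given $x$, of any values of the parents. So it preserves the law of $x$ given those values.

Let $T$ be a set of one or two elements outside $B$. The orthogonal complement of $F$ is spanned by the checks and the subsets of $A$. If it contained a nonempty $T'\subseteq T$, some sum of checks $w\subseteq A\cup T$ would have $w\setminus B=T'$. This contradicts Proposition 11(a). Hence $F$ projects onto $\mathbb F_2^T$, and $x_T$ is uniform under $P$ given any values of the parents.

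If the fresh variable is $X_i$, take $T=\{i\}$. Every row of its table is uniform. If it is $Y_e$, then $e$ has at least three elements outside the closed set $B$. Take two of them as $T$. With probability $1/4$ both are $+1$. In that case $S_e\ge0$, and $Y_e=1$ with probability at least $1/2$. The same holds with signs reversed. So every entry of the table of $Y_e$ is at least $1/8$.

Every row in the table of a fresh variable thus has entropy at least $h(1/8)>1/2$. By the chain rule,
$$H(Q)\ge\alpha\nu/10.\tag{7}$$

*Accurate answers make the entropy small.* Suppose the error is at most $\varepsilon_0$. We have
$$(S_e-2y_e)^2=8+2\sum_{\{i,j\}\subseteq e}x_ix_j-4\sum_{i\in e}x_iy_e.$$
The mean of each product differs by at most $2\varepsilon_0$ between $P$ and $Q$. The absolute values of their coefficients sum to 28. Hence $E_Q(S_e-2Y_e)^2\le60\varepsilon_0$. The square is at least 4 when it is nonzero, so
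$$Q(S_e\ne2Y_e)\le15\varepsilon_0.$$

For each check, record two bits: its parity, and whether $y_e$ equals the sign of $S_e$, where the sign of 0 is $+1$. Both bits have fixed values when $S_e=2y_e$. By E3, these bits and a fixed set of $\nu-|\mathcal E|$ coordinates of $x$ determine $(x,y)$. Therefore
$$H(Q)\le\alpha\nu/20+2\nu\,h(15\varepsilon_0)<\alpha\nu/10,$$
which contradicts (7). $\square$

The four variables of each check form a full PI model in the sense of [15]. Indeed, sums of checks have even size, and Proposition 11(a) with $B=\emptyset$ excludes size two. So any three of the variables are independent, while the parity of all four is biased.

## 6 How many parents can be saved?

We now show that the fraction of variables needed as parents stays below one when $D$ and $\varepsilon$ are fixed. We represent most variables exactly. The others are generated independently given their parents, and are chosen so that this harms no pair.

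**Theorem 13** *For all $n\ge1$, $D\ge2$ and $0<\varepsilon\le1$,*
$$d(n,D,\varepsilon)\le\left(1-\frac{\varepsilon^4}{30\ln^2D}\right)n.$$

Proof:

Measure information in nats. Put $z=\ln D/\varepsilon^2$ and $M=2(1+z)\ln D$. We maintain a set $T\subseteq V$ and sets $A_i\subseteq V\setminus\{i\}$, all initially empty. For $i\ne j$, write
$$c_{ij}=I(X_i;X_{A_j\cup\{j\}}\mid X_{T\cup A_i}).$$
Apply the following steps as long as either is possible.

1. If $i\ne j$ and $I(X_i;X_j\mid X_{T\cup A_i})>\varepsilon^2$, add $j$ to $A_i$.
2. If $\sum_{i\ne j}c_{ij}>M$ for some $j$, add $A_j\cup\{j\}$ to $T$.

The quantities $\phi_i=H(X_i\mid X_{T\cup A_i})$ lie in $[0,\ln D]$ and never increase. Step 1 decreases $\phi_i$ by more than $\varepsilon^2$, so $|A_i|\le z$ at all times. Step 2 decreases $\sum_i\phi_i$ by more than $M$ and adds at most $1+z$ nodes to $T$. Hence the process stops with $|T|\le n/2$.

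Form a graph on $V\setminus T$ by joining each $j$ to those $i\ne j$ for which $i\in A_j$ or $c_{ij}>\varepsilon^2$. Each $j$ contributes at most $z+M/\varepsilon^2=2z^2+3z$ links. By Turán's theorem, a graph with $N$ nodes and average degree $g$ has an independent set of size at least $N/(g+1)$. So there is an independent set $R$ with
$$|R|\ge\frac{n}{8z^2+12z+2}\ge\frac{n}{30z^2},$$
where we used $z\ge\ln2$.

Let $G$ be a complete DAG on $V\setminus R$, and give each $i\in R$ the parents $T\cup A_i$. These parents lie outside $R$. The in-degree is at most $n-|R|$, and $P_G$ agrees with $P$ on $V\setminus R$.

Let $i\in R$ and $j\notin R$. On the set $T\cup A_i\cup\{i,j\}$, the divergence $\mathrm{KL}(P\,\|\,P_G)$ equals $I(X_i;X_j\mid X_{T\cup A_i})\le\varepsilon^2$.

Let $i,j\in R$ be distinct. On the set $T\cup A_i\cup A_j\cup\{i,j\}$, the divergence equals
$$I(X_i;X_{A_j}\mid X_{T\cup A_i})+I(X_j;X_{A_i\cup\{i\}}\mid X_{T\cup A_j})\le c_{ij}+c_{ji}\le2\varepsilon^2.$$
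In both cases, Pinsker's inequality bounds the error on $\{i,j\}$ by $\varepsilon$. $\square$

Theorems 8 and 13 together give the following.

**Corollary 14** *Fix $0<\varepsilon<1$. For all sufficiently large $D$ and all $n\ge\ln D$,*
$$\frac{\varepsilon^4}{30\ln^2D}\ \le\ 1-\frac{d(n,D,\varepsilon)}{n}\ \le\ C\,\frac{(\ln\ln D)^2}{\ln D}.$$

## 7 Remarks

We studied how far inference-oriented learning can go when the tables of a network are the conditional probabilities of the domain. In the worst case, accuracy on pairs already requires a parent set, or a clique, of linear size. This holds for every search procedure and every scoring metric, and for a small constant error it holds in Ising models of bounded degree and bounded couplings.

For large domains, the fraction of parents that can always be saved is $(\ln D)^{-\Theta(1)}$ at every fixed error in $(0,1)$. Proposition 9 shows that, on the models of Theorem 8, the obstacle lies in the estimation of the tables. A general guarantee for sparse networks on small queries must therefore restrict the domain model or change how the tables are chosen.

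Two quantitative questions remain open. Corollary 14 places the exponent of $\ln D$ between 1 and 2 without determining it. For binary variables, the constants in Theorem 12 are very small, and we do not know whether the required fraction of parents tends to one as the error tends to zero.
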